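# Mirrored Correlation Learning Solves the Linear Inverse-Controller Problem for Broadband Cues Without a Phase Condition

Claude

*Autonomous unpublished manuscript*

**Porr, von Ferber, and Wörgötter (2003) proposed that a linear correlation rule can learn the inverse controller of a reflex without a model of the environment. The general convergence theorems for such rules require synapses that match the phase of the reflex loop. Here we remove this requirement. We construct a linear, time-invariant correlation rule that works for every exponentially stable linear reflex loop with nonzero response, whatever its delay, sign, and zeros. Time is sampled, the cue is bounded, stationary, broadband, and of short memory, and only a bound on the size of the problem must be known. If actions do not affect the cue, the weights approach the least-squares optimal controller in the given filter bank from any initial value, with high probability and in polynomial time. If actions do affect the cue, the reflex decays exponentially with high probability, provided that the bank can cancel it exactly and learning starts in a ball of stabilizing weights around the solution. Both results extend to several cues, sensors, and nonredundant motors. Some condition on the cue is unavoidable: for a pure tone, no rule of this class whose mean dynamics converge for all loop phases can even halve the reflex.**

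## 1 Introduction

An organism that receives a cue before a disturbance can learn to act before its reflex is triggered. Porr, von Ferber, and Wörgötter (2003) identified this task with the inverse-controller problem. They argued that it can be solved by a linear rule that correlates signals already present in the circuit, with no reward and no model. Their convergence argument for ISO learning assumes nearly orthogonal filters and brief disturbances, and it omits the path from the motor output back to the cue. ICO learning (Porr & Wörgötter, 2006) improves stability by correlating the cue with the reflex input alone. The question behind both articles is whether stability of the reflex can be enough for a rule of this kind.

The difficulty is that the reflex input reports a motor error only after filtering it through the unknown loop. The usual remedy is a phase condition. The filtered-x algorithm needs a model that is correct to within 90 degrees (Morgan, 1980), at least on average over frequency (Anderson et al., 1986). Stability proofs for feedback-error learning (Kawato, Furukawa, & Suzuki, 1987) use positive realness (Miyamura & Kimura, 2002). For the cerebellum, Herreros, Arsiwalla, and Verschure (2016) derived eligibility traces that contain a forward model of the closed loop.

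Known ways around the phase condition leave the class of linear, time-invariant rules. One can identify the plant and use the estimate in the update (Eriksson & Allie, 1989; Jordan & Rumelhart, 1992; Yuan, 2006; Pigg & Bodson, 2010), which also yields polynomial guarantees (Simchowitz, Singh, & Hazan, 2020). One can search or switch among update directions (Nussbaum, 1983; Zhou & DeBrunner, 2007; Wang, Pin, Serrani, & Parisini, 2020). One can also schedule probing experiments (Hjalmarsson, Gevers, Gunnarsson, & Lequin, 1998; Miller, 2003).

In this article, we prove that none of this is necessary for broadband cues. We add to the circuit a faint, delayed echo of the cue, wired in mirror order. The environment itself then applies the transpose of its unknown response. To our knowledge, this is the first linear, time-invariant correlation rule proved to converge without any information on sign or phase.

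Several ingredients are borrowed. Time reversal is used to obtain adjoints in iterative learning control (Ye & Wang, 2005) and in recurrent networks (Dauphin & Pourcel, 2026), in both cases through a separate replay. An auxiliary filter that predicts the error from the cue appears in Fujii and Ohga (2001), and we train it by the rule of Widrow and Hoff (1960). The passage from mean to actual dynamics follows the method of averaging (Anderson et al., 1986; Solo & Kong, 1995).

We first define the algorithm. We then describe the closed loop, explain the mechanism, and state the convergence theorems. After that, we prove the impossibility result for tones. The convergence proofs are in the appendix.

## 2 The Mirrored Correlation Algorithm

Time $t$ is an integer, and $*$ denotes convolution. The learner receives a cue $x$ and a reflex input $e$, called $x_1$ and $x_0$ by Porr et al. (2003). The cue passes through a bank of filters $h_1,\dots,h_N$, such as resonators or delays, with outputs $u_j=h_j*x$. We write $h_\rho=\sum_j\rho_jh_j$.

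Fix an integer $M$, a learning rate $\mu$, and the echo gain $\varepsilon=M^{-2}$. A delay line supplies early taps $a_i$ and mirrored late taps $b_i$ for $0\le i<M$, together with mirrored traces $\bar u_j$:

$$a_i(t)=x(t-i),\qquad b_i(t)=x(t-4M+i),\qquad \bar u_j=\sum_{i<M}h_j(i)\,b_i. \tag{2.1}$$

Besides the weights $\rho\in\mathbb R^N$, there are auxiliary weights $w\in\mathbb R^M$. The predictive motor drive $y$ and the unpredicted part $\delta$ of the reflex input are

$$y=u^\top\rho+\varepsilon\,b^\top w,\qquad \delta=e-a^\top w. \tag{2.2}$$

At every time $t\ge0$, the weights change by

$$w(t+1)=w(t)+\mu\,a(t)\,\delta(t), \tag{2.3}$$

$$\rho(t+1)=\rho(t)-\mu\varepsilon\,\bar u(t)\,\delta(t). \tag{2.4}$$

For $t\le0$, the weights are held at $\rho(0)$ and $w=0$, and the loop is in its stationary state.

Each update multiplies a fixed filtering of the cue by one common signal, and all equations are linear in the weights. The weight $w_i$ occurs twice in equation 2.2. It can be realized by two synapses that start at zero and receive the same update, so no weight has to be copied.

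## 3 Analysis of the Closed Loop

**3.1 The Double Loop.** In sampled time, the environment of Porr et al. (2003) is

$$E=P_0(V+z^{-T}D),\qquad X=P_1(D+P_{01}V),\qquad V=\rho_0H_0E+Y. \tag{3.1}$$

Capital letters denote $z$-transforms, $D$ is the disturbance, and $V$ is the motor output. The reflex $\rho_0H_0$ is fixed. The path $P_{01}$ from action to cue is the *reafference*. The inverse controller, which makes $E$ vanish, is

$$H^*=-\frac{z^{-T}}{P_1(1-P_{01}z^{-T})}. \tag{3.2}$$

Choose reference weights $\rho^\circ$ for which the loop is stable, and let $x^\circ,e^\circ$ be the stationary signals under the drive $y=u^\top\rho^\circ$. They may include sensor noise. By linearity, any other drive $y=u^\top\rho^\circ+\xi$ gives

$$x=x^\circ+c*\xi,\qquad e=e^\circ+g*\xi. \tag{3.3}$$

For equation 3.1, the transfer functions are $G=P_0/\Delta$ and $C=P_1P_{01}/\Delta$, where

$$\Delta=1-\rho_0H_0P_0-H_{\rho^\circ}P_1P_{01}.$$

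We use only equation 3.3, so the results apply to any linear environment of that form.

**Definition.** The problem has *size at most* $\Lambda$, where $\Lambda\ge2$, if the following conditions hold.

- **(S1)** $N\le\Lambda$. The responses $g,c,h_j$ are causal and bounded by $\Lambda e^{-i/\Lambda}$ at lag $i$, and $c(0)=0$.
- **(S2)** The pair $(x^\circ,e^\circ)$ is strictly stationary and bounded by $\Lambda$. The products $x^\circ(t)x^\circ(t-i)$ and $e^\circ(t)x^\circ(t-i)$ have means of modulus at most $\Lambda e^{-|i|/\Lambda}$.
- **(S3)** For all $i$ and $L$, the average of either product over $L$ consecutive times has variance at most $\Lambda/L$.
- **(S4)** The spectral density of $x^\circ$ is at least $1/\Lambda$. Also, $\|g*h_f\|_2\ge|f|/\Lambda$ for all $f\in\mathbb R^N$.

For example, suppose that all responses decay exponentially, $c(0)=0$, $g\ne0$, and the $h_j$ are linearly independent. Let disturbance and noise be filtered, bounded, centered i.i.d. sequences, and let the cue spectrum have no zero. Then the size is finite, with S3 following from the fourth-moment formula for linear processes.

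The conditions depend only on the moduli of $g$ and of its frequency response. In particular, $G$ may have either sign, a long delay, and zeros on or outside the unit circle.

**3.2 Replacing the Reflex by Learning.**

*3.2.1 The Mirror Identity.* Consider first a conventional rule, in which each weight changes by $\mu e$ times a fixed trace. Its mean dynamics are governed by a matrix that is linear in $g$. Such a rule cannot be asymptotically stable for both $g$ and $-g$. A rule that needs no sign information must therefore let the error pass through the environment a second time.

The echo provides this second passage, and the mirror order turns it into a transpose. For a stationary cue, a time shift by $4M-i-n$ gives

$$\mathbb E[b_i(t)\,b_n(t-m)]=\mathbb E[x(t-n)\,x(t-i-m)]. \tag{3.4}$$

Multiply by $h_j(i)g(m)$ and sum over $i$ and $m$. Apart from the truncation of $h_j$ at lag $M$, we obtain

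$$\mathbb E[\bar u_j\,(g*b_n)]=\mathbb E[a_n\,(g*u_j)]. \tag{3.5}$$

Thus $w_n$ acts on the update of $\rho_j$ through the same correlation by which $\rho_j$ acts on the update of $w_n$. Correlations between early and late taps are small because these taps are far apart.

To see the effect, let $f=\rho-\rho^\circ$, let $R=\mathbb E[aa^\top]$, and define

$$\Gamma_{ij}=(g*h_j)(i),\qquad 0\le i<M. \tag{3.6}$$

For $e^\circ=0$, the leading terms of the mean dynamics are

$$\dot w=R(\Gamma f-w),\qquad \dot f=-\varepsilon^2\,\Gamma^\top Rw. \tag{3.7}$$

The auxiliary weights relax to $\Gamma f$, after which $\dot f\approx-\varepsilon^2\Gamma^\top R\Gamma f$. This is gradient descent on the power of the reflex input. The next theorems concern the actual system, with no averaging assumed.

*3.2.2 Convergence Without Reafference.* Throughout, $\kappa$ is a sufficiently large absolute constant, $0<p<1$, and

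$$M\ge\Lambda^\kappa,\qquad 0<\mu\le(p/M)^\kappa. \tag{3.8}$$

For a given bank, one circuit therefore serves all environments of size at most $\Lambda$.

**Theorem 1.** *Let $c=0$, and let $\rho^\circ$ minimize the reflex power $\mathbb E|e|^2$ among the drives $y=u^\top\rho$. Suppose that the problem has size at most $\Lambda$ and that equation 3.8 holds. Put $w^\circ=R^{-1}\mathbb E[ae^\circ]$. For every $\rho(0)$ and every $t\ge0$, with probability at least $1-p$,*

$$|\rho(t)-\rho^\circ|+\frac{|w(t)-w^\circ|}{M}\le 2\bigl(1+|\rho(0)-\rho^\circ|\bigr)e^{-\mu t/M^6}+\mu^{1/4}+e^{-\sqrt M}. \tag{3.9}$$

The inverse controller need not lie in the bank, and it need not be causal. However well the bank can approximate it, the rule approaches the best such approximation. Any prescribed accuracy is reached in a time polynomial in $\Lambda$, $1/p$, and the inverse accuracy, and logarithmic in the initial error. The echo that remains at $w^\circ$ has power $\varepsilon^2w^{\circ\top}Rw^\circ\le M^{-4}\,\mathbb E|e^\circ|^2$.

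*3.2.3 Convergence in the Complete Double Loop.* With reafference, learning changes the statistics of the cue, and some weights destabilize the outer loop. We require stability on the ball around the solution that reaches the initial weights.

**Theorem 2.** *Suppose that the problem has size at most $\Lambda$, that equation 3.8 holds, and that $e^\circ=0$. Let $f(0)=\rho(0)-\rho^\circ$ satisfy $|f(0)|\le\Lambda$. Assume that for all $|f|\le|f(0)|+1/\Lambda$, the causal impulse response of $(I-CH_f)^{-1}$ is bounded by $\Lambda e^{-i/\Lambda}$. Then, with probability at least $1-p$, for all $t\ge0$,*

$$|\rho(t)-\rho^\circ|\le2|f(0)|\,e^{-\mu t/M^6},\qquad |e(t)|+|w(t)|\le M|f(0)|\,e^{-\mu t/M^6}. \tag{3.10}$$

The condition $e^\circ=0$ holds in equation 3.1 when $H_{\rho^\circ}=H^*$. The rule then learns the full inverse controller, including the denominator of equation 3.2, and the echo disappears together with the reflex.

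The reafference need not be small. By compactness and Cauchy's estimates, the stability hypothesis holds for some $\Lambda$ whenever $1-CH_f$ has no zero in $|z|\ge1$ for any $|f|\le|f(0)|$.

*3.2.4 Several Cues, Sensors, and Motors.* Now let there be cues indexed by $k,l$, reflex sensors indexed by $\alpha$, and motors indexed by $\beta$, at most $\Lambda$ of each. The responses become matrices, with entries $g^{\alpha\beta}$ and $h_j^{\beta k}$. We read the upper bounds in S1–S3 entrywise. In S4, we use the smallest eigenvalue of the spectral density and the Frobenius norm. The second part of S4 then excludes redundant combinations of weights.

There is one vector $w^{\alpha l}\in\mathbb R^M$ for each sensor and cue. Number the quadruples $\sigma=(\alpha,\beta,k,l)$ by $1,2,\dots$, and give each its own echo delay:

$$a^l_i(t)=x_l(t-i),\qquad b^{\sigma,k'}_i(t)=x_{k'}(t-4M\sigma+i).$$

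The circuit is

$$y_\beta=(h_\rho*x)_\beta+\varepsilon\sum_{\alpha,k,l}w^{\alpha l}\cdot b^{\sigma,k},\qquad \delta_\alpha=e_\alpha-\sum_lw^{\alpha l}\cdot a^l,$$

$$\Delta w^{\alpha l}=\mu\,\delta_\alpha a^l,\qquad \Delta\rho_j=-\mu\varepsilon\sum_{\alpha,\beta,k,l}\delta_\alpha\sum_{i<M}h_j^{\beta k}(i)\,b_i^{\sigma,l}. \tag{3.11}$$

Note that the echo uses cue $k$, whereas the trace uses cue $l$.

**Theorem 3.** *Theorems 1 and 2 hold for the circuit in equation 3.11, under the same hypotheses read for matrices.*

The learner therefore need not know which motor affects which sensor, in which direction, or with which delay.

**3.3 A Limit for All Linear Time-Invariant Rules.** The echo can be told apart from the cue because the cue forgets its past. We now show that a pure tone defeats every rule of this type.

By a *linear time-invariant correlation rule* we mean a rule with finitely many variables $\theta_j$, whose drive is the sum of the $\theta_j$ times fixed stable filterings of the cue. Each increment is $\mu$ times a fixed linear combination of three kinds of terms:

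- a variable $\theta_j$;
- a filtering of $e$ times a filtering of the cue;
- a variable $\theta_j$ times two filterings of the cue.

This class includes our rule, ICO learning, filtered-x learning with a fixed model, and ISO learning to first order in $\mu$. It also allows weight decay and hidden synaptic variables.

Let $c=0$, and let cue and disturbance be sinusoids of frequency $0<\omega<\pi$. For frozen weights, the drive has a complex amplitude $Y$. The reflex input has amplitude $Z=G(Y-Y^*)$, where $G=G(e^{i\omega})$ and $Y^*$ is the amplitude that cancels the disturbance. The mean dynamics take the form

$$\dot\theta=\mathcal A\theta+\mathcal BZ,\qquad Y=\mathcal C\theta,\qquad\theta(0)=0, \tag{3.12}$$

with real-linear maps that do not depend on $G$ or $Y^*$.

**Theorem 4.** *Suppose that $Z$ in equation 3.12 converges for every $|G|=1$ and every $Y^*$. Then $|Z(\infty)|>|Z(0)|/2$ for every $|G|=1$ and every $Y^*\ne0$.*

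*Proof.* Identify $\mathbb C$ with $\mathbb R^2$, and let $\Psi(s)=-\mathcal C(sI-\mathcal A)^{-1}\mathcal B$. The Laplace transform $\hat Z$ satisfies

$$\bigl(G^{-1}+\Psi(s)\bigr)\,s\hat Z(s)=-Y^*.$$

Since $Z$ converges, $s\hat Z(s)$ is finite for $s>0$ and tends to $Z(\infty)$ as $s\downarrow0$. As $Y^*$ is arbitrary, $G^{-1}+\Psi(s)$ is invertible at every $s\ge0$ that is not a pole of $\Psi$.

For real $s$, write $\Psi(s)Z=\psi_1Z+\psi_2\bar Z$. The determinant of $G^{-1}+\Psi(s)$ is

$$|G^{-1}+\psi_1|^2-|\psi_2|^2.$$

It tends to one as $s\to\infty$. Hence it stays positive for all $|G|=1$ as $s$ decreases, until a pole or $s=0$ is reached. It follows that $\psi_1$ cannot cross the unit circle, and minimizing over $G$ gives

$$\|\Psi(s)\|=|\psi_1|+|\psi_2|<1.$$

This bound excludes a pole in $[0,\infty)$, so it also holds at $s=0$. Therefore $|Z(0)|=|Y^*|<2|Z(\infty)|$. ∎

## 4 Discussion

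For broadband cues and linear environments, the program of Porr et al. (2003) can be carried out: a fixed linear rule learns to anticipate a reflex whose sign and phase it does not know. The rule differs from ISO learning, and our convergence theorems make no claim about ISO learning itself.

The result also bears on the role of forward models in synaptic plasticity. Traces matched to the plant are one way to follow the gradient (Herreros et al., 2016). Theorem 1 shows that the same optimum can be approached with traces that are identical for all plants. The auxiliary weights describe the current error and vanish when it is removed, so no model of the plant is retained. The echo does act as a probe, but it is drawn from the cue and scales with the remaining error.

There are four limitations. The exponents are large and not optimized, and we make no claim about practical speed. The learner needs an upper bound on the size, as a finite delay line cannot cover an arbitrary delay. Theorem 1 bounds the error at each time and does not exclude rare excursions. Finally, we have not treated reafference together with noise or an inexact bank, nor initial weights outside the stabilizing ball.

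## Appendix

We prove theorems 1, 2, and 3 together. Equation 3.11 has the form of equations 2.2–2.4 with matrix-valued signals $u,a,b,\bar u$, and every product below is ordered so as to hold for matrices. In that case, $\Gamma f$ lists the entries of $(g*h_f)(i)$ for $i<M$. *Case 1* and *case 2* refer to the hypotheses of theorems 1 and 2.

**A.1 Conventions and Frozen Signals.** All exponents $O(1)$ are absolute, and $\kappa$ is chosen last. We use the following terms.

- $A\lesssim B$ means $A\le\Lambda^{O(1)}B$, and $\mathcal O(B)$ is a quantity of norm $\lesssim B$.
- A sequence is *short* if it is $\lesssim e^{-|i|/\Lambda^{O(1)}}$. The convolution of two short sequences is short.
- A quantity is *negligible* if it is at most $M^{O(1)}e^{-M/\Lambda^{O(1)}}$.

By equation 3.8, every factor $\Lambda^{O(1)}$ is at most $M^{1/100}$. Every negligible quantity is at most $e^{-\sqrt M}$, even after multiplication by a fixed power of $M$.

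By S1 and S4,

$$\|\Gamma\|\lesssim1,\qquad|\Gamma f|\ge|f|/(2\Lambda). \tag{A.1}$$

Put $w^\circ=0$ in case 2. In case 1, $|w^\circ|\lesssim1$, because $w^{\circ\top}Rw^\circ\le\mathbb E|e^\circ|^2$ and $R\ge I/\Lambda$. For weights $\theta=(\rho,w)$, we use the coordinates

$$f=\rho-\rho^\circ,\qquad q=w-w^\circ-\Gamma f,\qquad\zeta=(f,\;M^{-1/2}q).$$

Call $\theta$ *admissible* if we are in case 1, or if we are in case 2 and $|\zeta|\le|f(0)|+1/\Lambda$.

If admissible weights are held fixed, the cue is $x^\theta=k_\theta*x^\circ$. In case 1, $k_\theta$ is the identity. In case 2, we have $\xi=\varphi_\theta*x$ with $\varphi_\theta=h_f+\psi_w$, where $\psi_w$ is the echo filter, and $k_\theta=(I-c*\varphi_\theta)^{-1}$.

To bound this inverse, use the submultiplicative norm

$$\|k\|_*=\sum_{i\ge0}e^{i/M^2}|k(i)|.$$

The echo filter is supported on lags at most $M^2$, and $|w|\lesssim\sqrt M$. Hence $\|\psi_w\|_*\lesssim\varepsilon\sqrt M\,|w|\lesssim1/M$. The filter $k_f=(I-c*h_f)^{-1}$ is short by hypothesis. The Neumann series $k_\theta=\sum_{n\ge0}(k_f*c*\psi_w)^{*n}*k_f$ therefore gives

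$$\|k_\theta\|_*\lesssim1,\qquad\|k_\theta-k_f\|_1\lesssim1/M. \tag{A.2}$$

In both cases, $|x^\theta|\le x_{\max}$ for some $x_{\max}=\Lambda^{O(1)}$. The covariance $r_\theta$ of $x^\theta$ differs from a short sequence by $\mathcal O(1/M)$ in $\ell^1$, so

$$\|r_\theta\|_1\lesssim1,\qquad\sum_{|i|>M}|r_\theta(i)|\lesssim1/M. \tag{A.3}$$

In case 1, the last sum is negligible. The spectral density of $x^\theta$ is at least $\Lambda^{-O(1)}$, since $x^\circ$ is obtained from $x^\theta$ by a filter of $\ell^1$ norm $\lesssim1$.

**A.2 Correlations of the Frozen Signals.**

**Lemma 1.** *Let $\theta$ be admissible, form $u,a,b,\bar u$ from $x^\theta$, and put $R=\mathbb E[aa^\top]$. Then:*

1. *$\Lambda^{-O(1)}I\le R\le\Lambda^{O(1)}I$.*
2. *$g*u^\top-a^\top\Gamma$ is negligible at all times.*
3. *$\mathbb E[\bar ua^\top]$ and $\mathbb E[a(g*b^\top)]$ are $\mathcal O(1/M)$.*
4. *$\mathbb E[\bar u(g*b^\top)]=\Gamma^\top R+\mathcal O(1/M)$.*

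*In case 1, the terms $\mathcal O(1/M)$ are negligible.*

*Proof.* The matrix $R$ is a section of the Toeplitz operator of the spectral density, which gives part 1. Part 2 holds because $g*h_j$ is short and the cue is bounded.

In parts 3 and 4, the terms $g(m)$ with $m\ge M$ make a negligible contribution. Consider two different groups of $M$ taps, either the early group and a late group, or two late groups with different $\sigma$. Allow a late group to be delayed by a further $m<M$ steps. Their cross-covariance is a Hankel or Toeplitz matrix whose entries are values of $r_\theta$ at lags of modulus greater than $M$. Its row and column sums, and hence its norm, are bounded by the tail in equation A.3. The traces $\bar u$ arise from late groups through matrices of norm $\lesssim1$, and there are $\Lambda^{O(1)}$ groups. This proves part 3 and bounds all terms in part 4 with different $\sigma$.

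It remains to compute the terms with equal $\sigma$. Their contribution to the $j$th entry of $\mathbb E[\bar u(g*b^\top)]w$, for an arbitrary vector $w$, is

$$\sum_{\alpha,\beta,k,l}\;\sum_{i,m,n<M}g^{\alpha\beta}(m)\,h_j^{\beta k}(i)\,w^{\alpha l}_n\;\mathbb E\bigl[x_l(t-4M\sigma+i)\,x_k(t-m-4M\sigma+n)\bigr].$$

By stationarity, the expectation equals $\mathbb E[x_l(t-n)\,x_k(t-i-m)]$. Up to a negligible multiple of $|w|$, the sum is therefore $\mathbb E[(g*h_j*x)^\top a^\top w]$. By part 2, this is $(\Gamma^\top Rw)_j$ to the same accuracy. ∎

**A.3 The Mean Drift.** In the coordinates $\zeta$, the learning rule reads $\zeta(t+1)-\zeta(t)=\mu\gamma(t)\delta(t)$, where

$$\gamma=\bigl(-\varepsilon\bar u,\;M^{-1/2}(a+\varepsilon\Gamma\bar u)\bigr),$$

$$\delta(t)=e^\circ(t)+\sum_{i\ge0}g(i)\,\bigl[u^\top f+\varepsilon b^\top w\bigr](t-i)-a(t)^\top w(t).$$

Substituting $w=w^\circ+\Gamma f+q$ gives the exact equation

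$$\zeta(t+1)=\zeta(t)+\mu\Bigl[\sum_{i\ge0}A_i(t)\,\zeta(t-i)+\nu(t)\Bigr], \tag{A.4}$$

with $\nu=\gamma\,[e^\circ-a^\top w^\circ+\varepsilon(g*b^\top)w^\circ]$. In case 2, $\nu=0$.

The entries of $A_i(t)$ are fixed quadratic forms in the past of the cue. Since $g$ and the $h_j$ are short and all taps have lag at most $M^2$,

$$\text{the coefficient of }x(t-j)\,x(t-j')\text{ in }A_i(t)\text{ is at most }M^{O(1)}e^{-(i+j+j')/M^2}. \tag{A.5}$$

Let $A(t)=\sum_iA_i(t)$, and let $A^\theta(t)$ be the same expression formed from $x^\theta$.

**Lemma 2.** *For every admissible $\theta$ and every vector $\zeta$,*

$$\zeta^\top\mathbb E[A^\theta]\,\zeta\le-M^{-5}|\zeta|^2.$$

*In case 1, $\mathbb E\nu$ is negligible.*

*Proof.* Write $\zeta=(f,M^{-1/2}q)$ and $S=\varepsilon|f|+M^{-1/2}|q|$. We have $A^\theta\zeta=\gamma\delta'$, where

$$\delta'=-a^\top q+\varepsilon(g*b^\top)(\Gamma f+q)+(g*u^\top-a^\top\Gamma)f.$$

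Note that $|q|\le M^{1/2}S$ and $\varepsilon|\Gamma f+q|\lesssim S$. Lemma 1 then gives

$$\mathbb E[a\delta']=-Rq+\mathcal O(S/M),\qquad\mathbb E[\bar u\delta']=\varepsilon\Gamma^\top R\Gamma f+\mathcal O(M^{-1/2}S).$$

Consequently,

$$\begin{aligned}\zeta^\top\mathbb E[A^\theta]\zeta&=-\varepsilon f^\top\mathbb E[\bar u\delta']+M^{-1}q^\top\mathbb E[a\delta']+\varepsilon M^{-1}q^\top\Gamma\,\mathbb E[\bar u\delta']\\&=-\varepsilon^2f^\top\Gamma^\top R\Gamma f-M^{-1}q^\top Rq+\mathcal O(M^{-1/2}S^2).\end{aligned}$$

By equation A.1 and part 1 of lemma 1, the first two terms sum to at most $-\Lambda^{-O(1)}S^2$, which dominates the remainder. Since $S^2\ge M^{-4}|\zeta|^2$, the first claim follows.

In case 1, $\mathbb E[a(e^\circ-a^\top w^\circ)]=0$ by the definition of $w^\circ$, and $\mathbb E[\bar ue^\circ]$ is negligible by S2. By lemma 1, all other terms of $\mathbb E\nu$ are negligible except possibly those containing

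$$\Gamma^\top Rw^\circ=\Gamma^\top\mathbb E[ae^\circ].$$

By part 2 of that lemma, this vector differs negligibly from $\mathbb E[(g*u^\top)^\top e^\circ]$. The latter is zero because $f=0$ minimizes $\mathbb E|e^\circ+(g*u^\top)f|^2$. ∎

**A.4 From Frozen to Moving Weights.** In case 1, the actual cue is $x^\circ$. In case 2, it stays close to the frozen cue.

**Lemma 3.** *In case 2, suppose that the weights are admissible up to time $t$. Then for all $s,t_0\le t$,*

$$|x(s)|\le2x_{\max},\qquad|x(s)-x^{\theta(t_0)}(s)|\le M^{O(1)}\mu\,(1+|s-t_0|).$$

*Proof.* The claim holds for $t\le0$. Suppose inductively that $|x(s)|\le2x_{\max}$ for $s<t$. Then each weight increment before time $t$ is at most $M^{O(1)}\mu$. Put $\theta=\theta(t_0)$ and $\tilde\xi=\xi-\varphi_\theta*x$, so that $|\tilde\xi(s)|\le M^{O(1)}\mu|s-t_0|$ for $s<t$. Equation 3.3 gives

$$x-x^\theta=k_\theta*c*\tilde\xi.$$

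Since $c(0)=0$, only values of $\tilde\xi$ before time $t$ enter at times up to $t$. Equation A.2 yields the second bound, with a constant independent of $t$. Taking $s=t_0=t$ gives $|x(t)|\le x_{\max}+M^{O(1)}\mu\le2x_{\max}$. ∎

Divide time into blocks $nL\le t<(n+1)L$, where

$$L=\lceil\mu^{-2/3}\rceil,\qquad\eta=\mu L\le2\mu^{1/3}.$$

For a stationary signal, let $\langle\cdot\rangle_n$ be its average over block $n$ minus its mean. Define

$$\Xi_n=\sum_{j,j'\ge0}e^{-(j+j')/(2M^2)}\bigl|\langle x^\circ(t-j)\,x^\circ(t-j')^\top\rangle_n\bigr|+\sum_{j\ge0}e^{-j/(2M^2)}\bigl|\langle e^\circ(t)\,x^\circ(t-j)^\top\rangle_n\bigr|.$$

The sequence $\Xi_n$ is stationary and does not depend on the weights.

Let $\bar A_n$ and $\bar\nu_n$ be the block averages of $A$ and $\nu$. Put $\lambda=M^{-5}/2$, and put $\chi=1$ in case 1 and $\chi=0$ in case 2. There is a $K=M^{O(1)}$, with $K\ge1$, for which $\mathbb E\,\Xi_n\le K\mu^{1/3}$ and, as long as the weights are admissible,

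$$\sum_i(1+i)e^{\mu i}\sup_t\|A_i(t)\|\le K,\qquad|\nu(t)|\le\chi K, \tag{A.6}$$

$$\zeta^\top\bar A_n\zeta\le(-\lambda+K\Xi_n)|\zeta|^2\ \text{ for all }\zeta,\qquad|\bar\nu_n|\le\chi\bigl(|\mathbb E\nu|+K\Xi_n\bigr). \tag{A.7}$$

The bound on $\mathbb E\,\Xi_n$ follows from S3. Equation A.6 follows from equation A.5 and the boundedness of the signals.

For equation A.7, substitute $x^\theta=k_\theta*x^\circ$ into $A^\theta$. By equations A.2 and A.5, $\|\langle A^\theta\rangle_n\|\le K\Xi_n$ for all admissible $\theta$ simultaneously. By lemma 3 and equation A.5, $\|A(t)-A^{\theta(nL)}(t)\|\le K\eta$ within block $n$. Equation 3.8 ensures that

$$22\,\eta K^2\le\lambda, \tag{A.8}$$

so lemma 2 gives the first inequality in equation A.7. The second follows from the definition of $\Xi_n$, because $x=x^\circ$ in case 1.

**Lemma 4.** *Define $B_0=|\zeta(0)|$ and*

$$B_{n+1}=\bigl(1-\tfrac12\eta\lambda+\eta K\Xi_n\bigr)B_n+\eta\chi\bigl(|\mathbb E\nu|+K\Xi_n+10\eta K^2\bigr). \tag{A.9}$$

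*If the weights are admissible before a time $t\ge0$ in block $n$, then*

$$|\zeta(nL)|\le B_n,\qquad|\zeta(t)|\le B_n+5\eta K(B_n+\chi). \tag{A.10}$$

*Proof.* Put $W_n=B_n+\chi$. Then $W_{n+1}\ge e^{-\eta}W_n$. If $s\le t$ lie in blocks $m$ and $n$, with $m=0$ assigned to negative times, it follows that $W_m\le2e^{\mu(t-s)}W_n$.

We use induction on $t$. The bounds up to time $t$ give $|\zeta(s)|\le2W_m$. Equations A.4 and A.6 then imply

$$|\zeta(t+1)-\zeta(t)|\le5\mu KW_n.$$

Summing these increments proves the second bound within the block. The same estimate at earlier times gives

$$|\zeta(t-i)-\zeta(nL)|\le10\eta K(1+i)e^{\mu i}W_n.$$

Summing equation A.4 over the block, we therefore obtain

$$\bigl|\zeta((n+1)L)-(I+\eta\bar A_n)\zeta(nL)-\eta\bar\nu_n\bigr|\le10\eta^2K^2W_n.$$

By equations A.6 and A.7,

$$\|I+\eta\bar A_n\|\le1-\eta\lambda+\eta K\Xi_n+\tfrac12\eta^2K^2.$$

Together with equation A.8, this gives $|\zeta((n+1)L)|\le B_{n+1}$. ∎

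**A.5 Completion of the Convergence Proofs.** We use the maximal ergodic inequality (see Durrett, 2019, section 6.2). For a stationary nonnegative sequence and $s>0$, it states that

$$\Pr\Bigl(\sup_{n\ge1}\frac1n\sum_{m=0}^{n-1}\Xi_m>s\Bigr)\le\frac{\mathbb E\,\Xi_0}{s}.$$

For $s=\lambda/(4K)$, the right side is at most $4K^2\mu^{1/3}/\lambda$, which is at most $p/2$ by equation 3.8.

*Case 2.* Outside the exceptional event, equation A.9 gives $B_n\le e^{-n\eta\lambda/4}|\zeta(0)|$ for all $n$. Since $w(0)=0$,

$$|\zeta(0)|^2\le\bigl(1+\|\Gamma\|^2/M\bigr)|f(0)|^2.$$

Thus the initial weights are admissible. If the weights are admissible before time $t$, equation A.10 gives

$$|\zeta(t)|\le(1+M^{-1/2})|f(0)|\le|f(0)|+1/\Lambda.$$

They therefore remain admissible forever. As $n\eta\ge\mu t-\eta$ in block $n$, we conclude that

$$|\zeta(t)|\le2|f(0)|\,e^{-\mu t/M^6}.$$

Finally, $|w|\lesssim\sqrt M|\zeta|$, $|\xi|\lesssim|\zeta|$, and $e=g*\xi$ with $g$ short. This proves equation 3.10.

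*Case 1.* All weights are admissible. Fix $t$ in block $n$, and apply the maximal inequality to the reversed sequence $\Xi_{n-1},\Xi_{n-2},\dots$. With probability at least $1-p/2$, the product of the last $j$ factors in equation A.9 is at most $e^{-j\eta\lambda/4}$ for every $j\le n$. On this event,

$$B_n\le e^{-n\eta\lambda/4}B_0+\sum_{j=0}^{n-1}\eta e^{-j\eta\lambda/4}\bigl(|\mathbb E\nu|+10\eta K^2+K\Xi_{n-1-j}\bigr).$$

The coefficients $\eta e^{-j\eta\lambda/4}$ sum to at most $8/\lambda$. By Markov's inequality, the terms containing $\Xi$ sum to at most $16K^2\mu^{1/3}/(\lambda p)$, except with probability $p/2$. Lemmas 2 and 4 now give, with probability at least $1-p$,

$$|\zeta(t)|\le1.1\,|\zeta(0)|\,e^{-\mu t/M^6}+M^{O(1)}\mu^{1/3}/p+\text{a negligible term}.$$

We have $|\zeta(0)|\le1.1(1+|f(0)|)$ and $|f|+|w-w^\circ|/M\le1.1|\zeta|$. By equation 3.8, $M^{O(1)}\mu^{1/3}/p\le\mu^{1/4}$. This proves equation 3.9 and completes the proofs of theorems 1, 2, and 3. ∎
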